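# Computational Complexity of Learning Neural Networks: Random and Orthogonal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-3 ReLU networks are known to be hard to learn under the Gaussian distribution, even after a polynomially small perturbation of their parameters. The known hard networks have designed, nearly singular weight matrices. We show that neither feature is needed. Learning remains hard when all weights are independent Gaussians, or when the weight matrices are uniformly random orthogonal matrices, and an adversary who sees the weights chooses only the biases. Hence no property of the weights that holds with constant probability for such matrices, including condition number 1, suffices for efficient learning. We also prove hardness for networks whose weight matrices are orthogonal and within $1/d$ of the identity, and which have no dead neurons. Both results hold with exact labels and survive smoothing. They assume local pseudorandom generators, and are unconditional for statistical query algorithms.

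## 1 Introduction

Under what conditions can a ReLU network be learned from examples in polynomial time? Random weights are not enough if an adversary chooses the input distribution [DV20]. Gaussian inputs are not enough if an adversary chooses the weights [DV21, CGKM22]. For one hidden layer, the two conditions together are enough: Awasthi, Tang and Vijayaraghavan [ATV21] learn such networks under Gaussian inputs whenever the weight matrix is non-degenerate, with arbitrary bounded biases.

Daniely, Srebro and Vardi [DSV23a] proved that this guarantee does not extend to depth 3. (There and here, the output neuron has a ReLU.) Their networks remain hard after noise of magnitude $1/\mathrm{poly}(d)$ is added to the parameters, so the smallest singular values can be taken to be $1/\mathrm{poly}(d)$. These networks are still very close to degenerate ones. Their first layer rounds each input coordinate using several parallel neurons, and its condition number is polynomially large. This leaves room for algorithms that require more of the weights, such as a constant condition number, incoherence, or full randomness.

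> *Can depth-3 networks be learned efficiently under Gaussian inputs if their weight matrices are perfectly conditioned, or even completely random?*

We show that they cannot. Draw all weights of a depth-3 network of width $d$ from the standard Gaussian or orthogonal initialization, and leave them unchanged. For every efficient learner there is a simple rule that reads the weights, sets biases of magnitude at most $\log d$, and makes the learner fail with probability $1-o(1)$. The depth and the cryptographic assumption are the same as in [DSV23a].

This rule switches most neurons off, which raises a second question.

> *Do orthogonal weights help when every neuron is sometimes on and sometimes off?*

Again they do not, even if the first weight matrix is the identity and the second is within $1/d$ of it.

### Related work

**Hardness under Gaussian inputs.** Daniely and Vardi [DV21] derived hardness for depth 3 from local pseudorandom generators. Chen et al. [CGKM22] removed the output activation under the Learning with Rounding assumption. Li, Zadik and Zampetakis [LZZ24] reached one hidden layer with slightly noisy labels. All these constructions use parallel first-layer neurons. One can make weights orthogonal by inserting a linear layer and dilating, but this increases the depth and does not make them random.

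We take two ideas from this line of work. The first is to represent the predicate with one neuron per satisfying assignment [DV21]. The second is to keep every seed-dependent neuron inactive whenever the output is positive [DSV23a].

**Algorithms.** Besides [ATV21], there are guarantees for one hidden layer with weights near the identity [LY17]. Positive combinations of bias-free ReLUs were recently shown to be learnable in polynomial time without any conditioning assumption [DDWZ26, Z26]. Random bias-free networks of constant depth admit a polynomial-time approximation scheme [DSV23b].

**Networks with random weights.** The lower bounds of [DV20] use an adversarial input distribution. Those of [DGKP19, AAK21] concern statistical queries and depth that grows with the dimension. Selecting a useful subnetwork of a random network is the theme of [MYSS20], and Williams et al. [W+25] make the selection with negative biases, as we do. These two works prove approximation theorems. They do not give hardness at depth 3 and width $d$, where the first-layer neurons are nearly orthogonal and the labels must be simulated exactly.

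## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, applied entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A $k\times n$ *array* $u$ is treated as a vector in $\mathbb R^{kn}$, and $u_j$ is its $j$-th row. For $e\in[n]^k$, let $u_e=(u_{1,e_1},\dots,u_{k,e_k})$, and let $\mathbf 1_e$ be the array with ones in these positions and zeros elsewhere.

Logarithms are natural. Asymptotics are for $d\to\infty$ with $k$ fixed. As in [DSV23a], algorithms compute with real numbers and can sample Gaussians.

### 2.2 Local pseudorandom generators

Fix a predicate $P:\{0,1\}^k\to\{0,1\}$. A *challenge* with seed length $\nu$ and exponent $\sigma$ is a list of $\nu^\sigma$ pairs $(S_i,y_i)$. The hyperedges $S_i$ are independent uniform ordered $k$-tuples of distinct elements of $[\nu]$. In the *random* case the $y_i$ are independent fair bits. In the *pseudorandom* case $y_i=P(z_{S_i})$ for one uniform seed $z\in\{0,1\}^\nu$. This is Goldreich's generator [G00].

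**Assumption 2.1.** For each constant $\sigma>1$ there are $k$ and $P$ such that every probabilistic polynomial-time algorithm distinguishes the two cases with advantage at most $1/3$, for all large $\nu$.

This is the assumption of [DV21, DSV23a]; see [A13, AL16] for evidence supporting it. Such a predicate $P$ is necessarily non-constant.

### 2.3 Neural networks

We study depth-3 networks of width $d$:
$$N(x)=\big[a^\top[W_2[W_1x+b_1]_++b_2]_++b_3\big]_+,\qquad W_1,W_2\in\mathbb R^{d\times d}.$$
The *weights* are $(W_1,W_2,a)$ and the *biases* are $(b_1,b_2,b_3)$. The input to a neuron includes its bias. *Smoothing with parameter $\tau$* adds independent $\mathcal N(0,\tau^2)$ noise to every weight and bias.

We use two distributions on weights.

- In the *Gaussian ensemble*, all weights are independent $\mathcal N(0,1/d)$.
- In the *orthogonal ensemble*, $W_1,W_2$ are Haar orthogonal matrices and $a$ is a uniform unit vector, all independent.

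### 2.4 Learning with worst-case and random weights

A learner receives independent examples $(x,N(x))$ with $x\sim\mathcal N(0,I_d)$. It *succeeds* if it returns an efficiently evaluable hypothesis $h$, of any form, with $\mathbb E_x(h(x)-N(x))^2\le\epsilon$.

**Definition 2.2 (PAC learning).** An algorithm *efficiently learns* a class of networks if, for every network in the class with parameters bounded by $B$, it runs in time $\mathrm{poly}(d,B,1/\epsilon)$ and succeeds with probability at least $3/4$.

**Definition 2.3 (Learning with random weights).** The target is generated as follows.

1. The weights are drawn from an ensemble.
2. A *bias rule* reads the weights and chooses biases of magnitude at most $B$.
3. The network is smoothed with parameter $\tau\ge0$.

The learner sees only examples. Its success probability is taken over the whole experiment.

## 3 Results

**Theorem 3.1.** *Suppose Assumption 2.1 holds. Consider Definition 2.3 with either ensemble, and with*
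$$B=\log d,\qquad \epsilon=(d\log d)^{-2},\qquad \tau\in\{0,d^{-2}\}.$$
*For every $\mathrm{poly}(d)$-time learner there is a polynomial-time bias rule against which the learner succeeds with probability $o(1)$.*

The proof is in Section 4. The value of $\epsilon$ reflects the normalization of the weights: it is only a logarithmic factor below the squared magnitude of our targets. Some decay of $\epsilon$ is necessary, since these networks are $O(1)$-Lipschitz with high probability, and polynomial regression learns them to any constant error.

The theorem rules out all typical conditions on the weights at once.

**Corollary 3.2.** *Suppose Assumption 2.1 holds. Let $\mathcal W_d$ be any sets of weights whose probability under one of the two ensembles is bounded away from zero. No algorithm efficiently learns the networks with weights in $\mathcal W_d$ and biases of magnitude at most $\log d$. In particular, learning is hard when $W_1$ and $W_2$ have condition number exactly 1.*

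Appendix B proves the corollary and extends it to every larger constant depth. By contrast, one-hidden-layer networks with linear output and weights from these ensembles are learnable for all bounded biases [ATV21].

Our second construction shows that hardness with orthogonal weights does not require dead neurons.

**Theorem 3.3.** *Suppose Assumption 2.1 holds. No algorithm efficiently learns the networks in which*

- *$W_1=I$, and $W_2$ is orthogonal with $\|W_2-I\|\le1/d$;*
- *every hidden neuron has positive output with probability between $1/d$ and $1-1/d$.*

*The same holds if these networks are then smoothed with $\tau=d^{-20}$.*

The proof is in Appendix C.

Finally, a *statistical query* (SQ) algorithm accesses the target only by submitting functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$. It receives $\mathbb E_x\phi(x,N(x))$ up to an adversarial error bounded by a given tolerance.

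**Theorem 3.4.** *For SQ algorithms with $\mathrm{poly}(d)$ queries and tolerance $1/\mathrm{poly}(d)$, Theorems 3.1 and 3.3 hold without Assumption 2.1 and without any bound on running time.*

The proof is in Appendix D.

## 4 Proof of Theorem 3.1

Earlier reductions round the input to bits in the first layer. We cannot do this, because a random first layer has only one ReLU in each direction. Instead we make the first layer sparse and arrange its outputs in a $k\times n$ array $u$. The network will output zero unless $u$ is close to some $\mathbf 1_e$, which encodes a hyperedge.

The test for this is geometric. Among nonnegative arrays whose rows have sum at most 1, the arrays $\mathbf 1_e$ are exactly those of largest Euclidean norm. Second-layer neurons with random weights estimate that norm. Only constantly many further neurons need specific weights: $k$ to bound the row sums, and at most $2^k$ to evaluate the predicate. A constant fraction of the first-layer neurons happen to have suitable weights into all of these, and we switch off the others. The signs of those weights form the seed.

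The following definition records what the reduction needs. Let $n=n(d)$ and $\kappa=\kappa(d)>0$ be efficiently computable, with $d^{1/21}\le n\le d$ for large $d$.

**Definition 4.1.** A random network $N$ *encodes $P$ at scale $\kappa$* if it can be coupled with a uniform array $s\in\{0,1\}^{k\times n}$ and random functions $\pi:\mathbb R^d\to[n]^k$ and $G:\mathbb R^d\to\mathbb R$ as follows. The pair $(\pi,G)$ has a description that is independent of $s$ and can be sampled and evaluated in time $\mathrm{poly}(d)$. For some constant $p_0>0$, with probability $1-o(1)$:

- **(P1)** $\Pr_x[\pi(x)=e]\le2n^{-k}$ for every $e\in[n]^k$.
- **(P2)** $\Pr_x[G(x)\ge\kappa]\ge p_0$.
- **(P3)** $N(x)=\big(1-P(s_{\pi(x)})\big)G(x)$ outside a set of Gaussian measure $d^{-\omega(1)}$.

**Proposition 4.2.** *Suppose Assumption 2.1 holds. For every polynomial $m$ there are $k$ and a non-constant $P$ with the following property. If $N$ encodes $P$ at scale $\kappa$ and $\epsilon=o(\kappa^2)$, then every polynomial-time learner using $m(d)$ examples succeeds with probability $o(1)$.*

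Sections 4.1–4.3 construct, for every non-constant $P$, a bias rule whose network encodes $P$ at scale $\Theta(1/(d\sqrt{\log d}))$. Sections 4.4–4.5 prove the proposition. Together these give the theorem.

### 4.1 Representing a hyperedge without rounding

Let $c$ satisfy $\Pr[\mathcal N(0,1)>c]=1/n$, so that $c=\Theta(\sqrt{\log n})$. Put
$$\delta=\frac1{100k},\qquad \eta=\frac{\delta}{2(3k+1)(k+2)}.$$
The next two lemmas are proved in Appendix A. The first describes the first layer.

**Lemma 4.3.** *Let $kn\le p\le4kn$, and let $t\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$ with $\|\mu\|,\|\Sigma-I\|\le n^{-2}$. View the first $kn$ coordinates as an array. Let $e$ list the positions of its row maxima, and put $u_{j,i}=c[t_{j,i}-c]_+$. For large $n$:*

*(a) Each value of $e$ has probability at most $2n^{-k}$.*

*(b) With probability at least a constant $p_0(k)>0$, we have $\|u-\mathbf 1_e\|_1\le\delta/16$ and the other $p-kn$ coordinates of $t$ are at most $c$.*

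The second lemma describes the upper layers. Define
$$\Phi_1(u)=\|u\|-\sqrt k+\delta,\qquad \Phi_2(u)=\sum_{j,i}\big[u_{j,i}-\tfrac12\big]_+-\frac k2+\delta.$$
We use $\Phi_1$ here and $\Phi_2$ in Appendix C. Given $s$ and $\beta\in P^{-1}(1)$, let $U_\beta$ be the array whose $(j,i)$ entry is $+1$ if $s_{j,i}=\beta_j$, and $-1$ otherwise.

**Lemma 4.4.** *Let $\Phi\in\{\Phi_1,\Phi_2\}$, let $u\ge0$ be an array, and let $e$ list positions of its row maxima. Suppose that the numbers $R$, $g_j$ (for $j\in[k]$) and $g_\beta$ (for $\beta\in P^{-1}(1)$) are within $\eta(1+\|u\|_1)$ of*
$$\Phi(u),\qquad \|u_j\|_1-1,\qquad \langle U_\beta,u\rangle-(k-1),$$
*respectively. Let $H=R-\sum_j\lambda_j[g_j]_+$, where $\lambda_j\in[2,3]$. Then:*

*(a) $H\le2\delta$.*

*(b) If $H>-\delta$, then $\|u-\mathbf 1_e\|_1\le1/4$. Moreover, $g_\beta\ge1/2$ if $\beta=s_e$, and $g_\beta\le-1/2$ otherwise.*

*(c) If $\|u-\mathbf 1_e\|_1\le\delta/16$, then $H\ge\delta/4$.*

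### 4.2 Choosing the biases

Let $n=\lfloor d^{1/20}\rfloor$ and $r=n^2$. Write $V=\sqrt d\,W_2$ and $\alpha=\sqrt d\,a$. The rule considers only the first $n^5$ neurons of each hidden layer.

**Second layer.** Take the first $k+|P^{-1}(1)|$ neurons $\ell$ with $\alpha_\ell\in[-2.6,-2.4]$. Call $k$ of them *guards*, indexed by $j\in[k]$. Call the others *terms*, indexed by $\beta\in P^{-1}(1)$. Also take the first $r$ neurons with
$$\frac{\sqrt{2\pi}}r\le\alpha_\ell\le\Big(1+\frac\eta2\Big)\frac{\sqrt{2\pi}}r,$$
and call them *norm neurons*.

**First layer.** For $j\in[k]$ and $b\in\{0,1\}$, a first-layer neuron has *type* $(j,b)$ if its column of $V$ is within $\eta/2$, entry by entry, of the following pattern:

- $1$ at guard $j$, and $0$ at the other guards;
- $+1$ at each term $\beta$ with $\beta_j=b$, and $-1$ at the other terms.

A neuron has at most one type. For each $j$, take the first $n$ neurons whose type is $(j,0)$ or $(j,1)$. They form row $j$ of an array. Define $s_{j,i}$ so that the $i$-th of them has type $(j,s_{j,i})$.

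**Biases.** Set them as follows.

| Neuron | Bias |
|---|---|
| chosen first-layer neuron | $-c$ |
| other first-layer neuron | $-\log d$ |
| guard | $-1/(c\sqrt d)$ |
| term | $-(k-1)/(c\sqrt d)$ |
| norm neuron | $0$ |
| other second-layer neuron | $-1$ |
| output | $(\delta-\sqrt k)/(cd)$ |

If there are too few neurons of some kind, the rule *fails* and sets all biases to zero. In that case we let $s$ be an independent uniform array.

### 4.3 Analyzing the resulting network

**Reducing to Gaussian entries.** Jiang [J06, Theorem 1] proved that, for $p,q=o(\sqrt d)$, the upper-left $p\times q$ block of a Haar orthogonal matrix, multiplied by $\sqrt d$, is within total variation distance $o(1)$ of a matrix of independent standard Gaussians. The rule reads only an $n^5\times n^5$ block of $V$ and $n^5$ entries of $\alpha$, and $n^5\le d^{1/4}$.

In the orthogonal ensemble we can therefore couple these entries to independent Gaussians so that they all agree with probability $1-o(1)$. We define $s,\pi,G$ using the Gaussian copy. From now on we treat these entries as independent standard Gaussians in both ensembles.

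**Typical weights.** Each of the following holds with probability $1-o(1)$.

1. The rule does not fail. The expected number of candidates for norm neurons is $\Theta(n^5/r)=\Theta(n^3)$. Every other kind of candidate occurs with constant probability.
2. Every coordinate of the smoothing noise is at most $d^{-3/2}$ in magnitude.
3. Every entry of $W_1W_1^\top-I$ and of $W_2$ is at most $(\log d)/\sqrt d$ in magnitude, by standard tail bounds.
4. Let $V_\ell$ be the row of norm neuron $\ell$, restricted to the chosen columns. Then
$$\sup_{\|u\|\le1}\Big|\frac1r\sum_\ell[\langle V_\ell,u\rangle]_+-\frac{\|u\|}{\sqrt{2\pi}}\Big|=o(1).$$

For item 4, note that the rule never reads these rows, so they are independent standard Gaussian vectors in $\mathbb R^{kn}$. Symmetrization and the contraction inequality [LT91, Theorem 4.12] bound the expected supremum by $4\,\mathbb E\|r^{-1}\sum_\ell V_\ell\|\le4\sqrt{kn/r}=o(1)$.

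**The functions $\pi$ and $G$.** Write the outputs of the chosen first-layer neurons, after smoothing, as $[t_{j,i}(x)-c]_+$. Let $\pi(x)$ list the positions of the row maxima of $t(x)$. Let $G$ be the smoothed network with every hidden neuron deleted except the chosen first-layer neurons, the guards and the norm neurons. If the rule fails, let $\pi$ and $G$ be fixed constants.

The pair $(\pi,G)$ can be sampled by running the experiment and discarding the unused parameters. To see that it is independent of $s$, condition on the indices of all chosen neurons. Negating the term entries in one chosen column exchanges the types $(j,0)$ and $(j,1)$. This preserves the distribution of the weights, all the chosen indices, and the description of $(\pi,G)$. It flips exactly one bit of $s$. Hence $s$ is uniform given that description.

We now assume items 1–4 and verify (P1)–(P3).

**The first layer.** Smoothing moves each row of $W_1$ by at most $1/d$. Thus $t(x)$ is Gaussian with $\|\mu\|\le1/d$ and
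$$\|\Sigma-I\|\le 2kn(\log d)/\sqrt d\le n^{-2}.$$
Lemma 4.3(a) gives (P1).

Call $x$ *typical* if $|\langle w,x\rangle|\le\frac12\log d$ for every smoothed first-layer row $w$. These rows have norm at most 2, so $x$ is atypical with probability at most $2d\,e^{-(\log d)^2/32}=d^{-\omega(1)}$.

On a typical input, every unchosen first-layer neuron outputs zero, and every chosen one outputs at most $\log d$. Each unchosen second-layer neuron then has input at most
$$-1+o(1)+2kn(\log d)^2/\sqrt d<0,$$
so it also outputs zero.

**The upper layers.** Put $u=c[t(x)-c]_+$. Let $g_j$ and $g_\beta$ be the inputs to the guards and terms, multiplied by $c\sqrt d$. Let $R$ be the contribution of the norm neurons and the output bias to the input of the output neuron, multiplied by $cd$. Then $G(x)=[H]_+/(cd)$, where $H=R-\sum_j\lambda_j[g_j]_+$. For typical $x$,
$$N(x)=\frac1{cd}\Big[H-\sum_\beta\lambda_\beta[g_\beta]_+\Big]_+.\tag{1}$$
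Here each $\lambda$ is the negative of a smoothed entry of $\alpha$, and so lies in $[2,3]$.

Before the upper layers are smoothed, the definition of types places $g_j$ and $g_\beta$ within $\frac\eta2\|u\|_1$ of their values in Lemma 4.4. Item 4 places $R$ within $(\frac\eta2+o(1))\|u\|$ of $\Phi_1(u)$.

Smoothing changes the entries of $V$ and $\alpha$ by at most $1/d=o(1/r)$. It changes the rescaled second-layer biases by at most $c/d$, and the rescaled output bias by at most $c/\sqrt d$. This adds an error of $o(1)(1+\|u\|_1)$. So Lemma 4.4 applies for every $x$.

Lemmas 4.3(b) and 4.4(c) give (P2) with $\kappa=\delta/(4cd)$. For (P3), let $x$ be typical and put $e=\pi(x)$.

- If $H\le0$, then $N(x)=G(x)=0$.
- If $H>0$ and $P(s_e)=0$, then every $g_\beta$ is negative. By (1), $N(x)=G(x)$.
- If $H>0$ and $P(s_e)=1$, then the term $\beta=s_e$ subtracts at least $1>2\delta\ge H$ in (1). So $N(x)=0$.

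Thus $N$ encodes $P$ at scale $\kappa$, and $(d\log d)^{-2}=o(\kappa^2)$.

### 4.4 Describing the distinguisher

We turn to Proposition 4.2. Put $M=m(d)+n$. Choose an integer $\sigma$ such that $n^\sigma\ge n^3M$ whenever $d$ is large and $n\ge d^{1/21}$. This choice depends only on $m$. Take $k$ and $P$ from Assumption 2.1.

Suppose that a learner $\mathcal L$ succeeds with probability at least a constant $\gamma>0$ for infinitely many $d$. Fix a constant $K$ with $(1-\gamma/2)^K\le1/2$.

The distinguisher $\mathcal A$ works with seed length $\nu=Kkn$, and views the seed as $K$ arrays of size $k\times n$. A hyperedge *belongs* to an array if, for every $j$, its $j$-th vertex lies in row $j$ of that array. We identify such a hyperedge with an element $e\in[n]^k$.

For every array and every $d\le n^{21}$ with $n(d)=n$, the distinguisher runs the following trial. The first two steps correct for the fact that $\pi(x)$ need not be uniform.

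1. Sample $(\pi,G)$ and a pool of $Q=dM^2n^k$ independent Gaussian inputs. Let $Q_e$ count the pool points with $\pi(x)=e$. Reject if some $Q_e$ exceeds $Qn^{1-k}$.
2. Read the first $n^2M$ challenge pairs $(e,y)$ belonging to the array. Keep each with probability $Q_e/(Qn^{1-k})$. For each kept pair, choose a uniform pool point $x$ with $\pi(x)=e$, and form the example $(x,(1-y)G(x))$. Reject if there are too few pairs or fewer than $M$ examples.
3. Run $\mathcal L$ on the first $m(d)$ examples, obtaining $h$.
4. For each of the next $n$ examples with $G(x)\ge\kappa$, guess $y=1$ if $h(x)<\kappa/2$, and $y=0$ otherwise. Accept if at least $\sqrt n$ guesses are made and at least three quarters of them are correct.

The distinguisher outputs 1 if some trial accepts. We enforce the time bounds of $\mathcal L$ and $h$ on all inputs. Since $k$ is constant, $\mathcal A$ runs in polynomial time.

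### 4.5 Analyzing the distinguisher

**The random case.** The selection of pairs and pool points does not depend on the bits $y$. The bits guessed in step 4 are therefore independent fair bits given the guesses. By Hoeffding's inequality, a trial accepts with probability at most $e^{-\sqrt n/8}$. There are polynomially many trials, so $\mathcal A$ outputs 1 with probability $o(1)$.

**The pseudorandom case.** Fix a large $d$ for which $\mathcal L$ succeeds with probability at least $\gamma$. A hyperedge belongs to a given array with probability at least $(Kk)^{-k}$. So with probability $1-o(1)$, every array receives at least $n^2M$ pairs. Condition on any such assignment of pairs to arrays. The hyperedges of each array are then independent and uniform in $[n]^k$, and the $K$ trials for this $d$ are independent.

Consider one trial, and let $s$ be its array. The triple $(s,\pi,G)$ is distributed as in Definition 4.1. For the analysis, draw $N$ from its conditional distribution given this triple. Properties (P1)–(P3) hold with probability $1-o(1)$. By (P1) and a Chernoff bound, step 1 rejects with probability $o(1)$.

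Given the pool, each pair read in step 2 produces any specified pool point, with $\pi(x)=e$ say, with probability
$$n^{-k}\cdot\frac{Q_e}{Qn^{1-k}}\cdot\frac1{Q_e}=\frac1{nQ}.$$
Thus step 2 produces $M$ examples with probability $1-o(1)$, and their pool indices are independent and uniform. The indices are distinct except with probability at most $M^2/Q$. Together with (P3), this shows that the $M$ examples are within total variation distance $o(1)$ of independent examples labeled by $N$.

Consequently $h$ has error at most $\epsilon$ with probability at least $\gamma-o(1)$. Fix such an $h$. Wherever the identity in (P3) holds, a wrong guess forces $|h(x)-N(x)|\ge\kappa/2$. So a fresh example yields a wrong guess with probability at most $4\epsilon/\kappa^2+o(1)=o(1)$. By (P2), it yields a guess with probability at least $p_0$. With probability $1-o(1)$ there are therefore at least $p_0n/2$ guesses, of which $o(n)$ are wrong.

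Each of the $K$ trials thus accepts with probability at least $\gamma/2$, and $\mathcal A$ outputs 1 with probability at least $1/2-o(1)$. Its advantage exceeds $1/3$ for infinitely many seed lengths, contradicting Assumption 2.1. This proves Proposition 4.2 and Theorem 3.1. ∎

## 5 Discussion

For one hidden layer and Gaussian inputs, a mild condition on the weight matrix gives an efficient algorithm regardless of the biases. At depth 3, no condition typical of Gaussian or orthogonal weights does so. A positive result covering such weights must restrict the biases, or their dependence on the weights.

Our bias rule reads the weights. In smoothed analysis the adversary moves before the noise is drawn, so Theorem 3.1 does not settle the case of random networks with independent biases. Both constructions also use first-layer biases of magnitude $\Omega(\sqrt{\log d})$ to obtain sparse activations. It would be interesting to know whether orthogonal depth-3 networks with constant biases, or with none, are learnable. Finally, our depth-3 results use the ReLU in the output neuron.

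## References

- [A13] B. Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM J. Comput.*, 2013.
- [AAK21] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT 2021.
- [AL16] B. Applebaum, S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC 2016.
- [ATV21] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
- [CGKM22] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.
- [DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- [DGKP19] A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of deep random networks. Preprint, 2019.
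- [DSV23a] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
- [DSV23b] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS 2023.
- [DV20] A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. arXiv:2101.08303.
- [G00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
- [H50] P. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.*, 1950.
- [J06] T. Jiang. How many entries of a typical orthogonal matrix can be approximated by independent normals? *Ann. Probab.*, 2006.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [LY17] Y. Li, Y. Yuan. Convergence analysis of two-layer neural networks with ReLU activation. arXiv:1705.09886.
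- [LZZ24] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. Preprint, 2024.
- [MYSS20] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML 2020.
- [W+25] E. Williams et al. Expressivity of neural networks with random weights and learned biases. ICLR 2025.
- [Z26] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

## A Lemmas used in the proof of Theorem 3.1

**Proof of Lemma 4.3.** Put $\zeta=n^{-2}$. By Cauchy–Schwarz,
$$\frac{\|t\|^2}{1+2\zeta}\le\frac{\|t-\mu\|^2}{1+\zeta}+\frac{\|\mu\|^2}{\zeta}.$$
So the ratio of the density of $\mathcal N(\mu,\Sigma)$ to that of $\mathcal N(0,(1+2\zeta)I)$ is everywhere at most
$$\Big(\frac{1+2\zeta}{1-\zeta}\Big)^{p/2}e^{\|\mu\|^2/(2\zeta)}=1+o(1).$$
Under the latter distribution $e$ is uniform, which proves (a).

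The same bound applies with $\mathcal N(0,I)$ in place of $\mathcal N(\mu,\Sigma)$. All three distributions are therefore within total variation distance $o(1)$, and it suffices to prove (b) for $\mathcal N(0,I)$.

Let $\delta'=\delta/(16k)$, and let $\varphi$ be the standard normal density. A coordinate lies in $[c+(1-\delta')/c,\;c+1/c]$ with probability at least
$$\frac{\delta'}c\,\varphi(c+1/c)\ge\delta'e^{-2}\,\frac{\varphi(c)}c\ge\frac{\delta'e^{-2}}n.$$
Here we used $c\ge1$ and the tail bound $1/n\le\varphi(c)/c$. The event in (b) holds if each row has one coordinate in this interval and all other coordinates are at most $c$. This has probability at least $(\delta'e^{-2})^k(1-1/n)^{4kn}$, which is bounded away from zero. ∎

**Proof of Lemma 4.4.** Let $\bar u_j=u_j/\max\{1,\|u_j\|_1\}$, and put
$$X=\|u-\bar u\|_1=\sum_j[\|u_j\|_1-1]_+,\qquad Y=\sum_j(1-\bar u_{j,e_j}).$$
Then $\|u\|_1\le k+X$ and $\|u-\mathbf 1_e\|_1\le X+2Y$.

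We first show that $\Phi(\bar u)\le\delta-Y/(2k)$. For $\Phi_1$, we have $\|\bar u_j\|^2\le\bar u_{j,e_j}$, and hence
$$\|\bar u\|-\sqrt k\le\frac{\|\bar u\|^2-k}{2\sqrt k}\le-\frac Y{2\sqrt k}.$$
For $\Phi_2$, at most one entry in each row of $\bar u$ exceeds $1/2$, and $[z-1/2]_+\le z/2$ on $[0,1]$. Hence $\Phi_2(\bar u)\le\delta-Y/2$.

Both functions are 1-Lipschitz in the $\ell_1$ norm. Since $\lambda_j\ge2$,
$$H\le\Big(\delta-\frac Y{2k}+X\Big)-2X+(2k+1)\eta(1+k+X)\le2\delta-\frac X2-\frac Y{2k}.$$
This proves (a).

If $H>-\delta$, the same inequality gives $X+2Y<12k\delta<1/4$. The number $\langle U_\beta,\mathbf 1_e\rangle-(k-1)$ equals 1 when $\beta=s_e$, and is at most $-1$ otherwise. It differs from $g_\beta$ by at most $1/4+\eta(k+2)\le1/2$. This proves (b).

For (c), we have $\Phi(\mathbf 1_e)=\delta$ and $X\le\delta/16$. Since $\lambda_j\le3$,
$$H\ge\delta-\frac\delta{16}-\frac{3\delta}{16}-(3k+1)\eta(k+2)=\frac\delta4.\qquad∎$$

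## B Proof of Corollary 3.2, and larger depths

Run the supposed learner with $B=\log d$ and $\epsilon=(d\log d)^{-2}$, stopping it when its time bound is reached. With probability $1-o(1)$, all weights are bounded by $B$. Against every bias rule with $\tau=0$, the learner therefore succeeds with probability at least $\frac34\Pr[\mathcal W_d]-o(1)$. This contradicts Theorem 3.1. ∎

The corollary also holds at every constant depth $D\ge4$, with independent layers from the same ensemble, with or without an output activation. Starting from the output, choose one neuron in each of the layers $D-1,\dots,3$ whose weight into the previously chosen neuron lies in $[1/\sqrt d,\,2/\sqrt d]$. This is possible with probability $1-o(1)$.

The row of the neuron chosen in layer 3 is distributed as $a$, independently of $W_1$ and $W_2$. Use it as the output neuron of Section 4.2. Give the later chosen neurons and the true output bias 0, and give all other neurons in these layers bias $-1$. On typical inputs the latter are inactive. The network of Section 4.2 is thereby multiplied by a factor of order $d^{-(D-3)/2}$ that is independent of $s$. Absorbing this factor into $G$, Proposition 4.2 applies with $\epsilon=d^{-D}$.

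## C Proof of Theorem 3.3

There is a new difficulty here. In an orthogonal matrix, any set of rows determines the span of the remaining rows. If only the term rows were hidden, the visible rows would carry information about the seed. We therefore route the seed-dependent computation through $kn$ additional neurons, all inactive whenever the output is positive.

### C.1 Defining the target network

Fix a non-constant $P$, let $n=\lfloor d/(3k)\rfloor$, and draw $s$ uniformly. Set $W_1=I$ and give every first-layer neuron bias $-c$. Partition $[d]$ into:

- $kn$ *main* coordinates and $kn$ *copy* coordinates;
- $k$ *guard* coordinates and $|P^{-1}(1)|$ *term* coordinates;
- one *gate* coordinate, and the remaining *spare* coordinates.

For a matrix $A$ with $\|A\|\le1$, the Halmos dilation [H50]
$$\mathcal D(A)=\begin{pmatrix}(I-A^\top A)^{1/2}&-A^\top\\ A&(I-AA^\top)^{1/2}\end{pmatrix}$$
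is orthogonal and satisfies $\|\mathcal D(A)-I\|\le2\|A\|$. When $A$ maps one group of coordinates to another, we extend $\mathcal D(A)$ by the identity on all other coordinates.

Let $\rho=d^{-2}$. Let $S$ map an array to its $k$ row sums, and let $U$ be the matrix with rows $U_\beta$. Set $W_2=O_3O_2O_1$, where:

- $O_1=\mathcal D(\rho\mathbf 1^\top)$ goes from all coordinates other than the main ones and the gate, to the gate;
- $O_2=\mathcal D\big(\rho\binom IS\big)$ goes from the main coordinates to the copies and guards;
- $O_3=\mathcal D(\rho U)$ goes from the copies to the terms.

Then $W_2$ is orthogonal and $\|W_2-I\|=O(\rho\sqrt d)\le1/d$. Only its copy and term rows depend on $s$. The output bias is $(\delta-k/2)/c$, and the other parameters are as follows.

| Second-layer neuron | $c\times{}$bias | Output weight |
|---|---|---|
| main | $-1/2$ | $1$ |
| guard | $-\rho$ | $-2.5/\rho$ |
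| term | $-\rho^2(k-1)$ | $-2.5/\rho^2$ |
| copy or spare | $-1/2$ | $-1$ |
| gate | $0$ | $-\rho^{-5}$ |

All parameters are bounded by $d^{10}$. From now on we multiply the inputs and outputs of all neurons by $c$. Write the first-layer output as $v=(u,w)\ge0$, where $u$ is its main part.

**No neuron is dead or always on.** Each first-layer neuron is positive with probability $1/n$. If $\|x\|_\infty\le\log d$, then $\|W_2v-v\|=o(1)$, so second-layer neuron $\ell$ is positive whenever $v_\ell\ge1$. That event has probability $(e^{-1}+o(1))/n\ge1.1/d$ for large $d$. When $v=0$, which has constant probability, all second-layer neurons output zero. So the network belongs to the class in the theorem.

### C.2 Analyzing the unperturbed network

Let $H(u,w)$ be the input to the output neuron after the second-layer copy and term neurons are deleted. For $w=0$, the vector $W_2v$ has the following parts:

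- a main part $z$ with $\|z-u\|\le\rho^2d\|u\|$;
- a guard part $\rho Su$ and a term part $\rho^2Uu$;
- a copy part of norm at most $\rho\|u\|$;
- zeros elsewhere.

Hence Lemma 4.4 applies to $H(u,0)$, with $\Phi=\Phi_2$ and $\lambda_j=2.5$.

Adding $w$ moves $W_2v$ by at most $\|w\|_1$ in Euclidean norm. Through the main and guard neurons, this raises $H$ by at most $(\sqrt d+2.5k/\rho)\|w\|_1$. The spare neurons can only lower it. The gate row of $W_2$ equals that of $O_1$, so the gate has input at least $\rho\|w\|_1$. Therefore
$$H(u,w)\le H(u,0)-\tfrac12\rho^{-4}\|w\|_1\le2\delta.\tag{2}$$

Suppose that $H(u,w)>-\delta$, and let $e$ list positions of the row maxima of $u$. By (2), $H(u,0)>-\delta$ and $\|w\|_1\le\rho^4$. Lemma 4.4(b) now gives:

- **(Q1)** Every copy neuron has input at most $-1/2+o(1)$.
- **(Q2)** Term $\beta$ has input at least $\rho^2(1/2-o(1))$ if $\beta=s_e$, and at most $-\rho^2(1/2-o(1))$ otherwise.

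### C.3 Analyzing the perturbed network

Let $\tau\in\{0,d^{-20}\}$. With probability $1-o(1)$, every noise coordinate is at most $d^{-19}$ in magnitude. Write the smoothed first-layer output as $v=c[t(x)-c]_+$. Lemma 4.3 applies to $t(x)$ with $p=d$.

Let $\pi(x)$ list the positions of the row maxima in the main part of $t(x)$. Let $G$ be the smoothed network with the second-layer copy and term neurons deleted, and write $G=[\widehat H]_+/c$. The pair $(\pi,G)$ can be sampled without $s$, and (P1) holds.

Suppose that $\|x\|_\infty\le\log d$, which fails with probability $d^{-\omega(1)}$. Then $\|v\|_1+c\le d^3$. Compare the smoothed and unsmoothed upper layers on this same $v$. Each second-layer input changes by at most $d^{-16}=o(\rho^2)$, and $|\widehat H-H(u,w)|=O(d^{-5})$.

If $\widehat H\le0$, then $N(x)=G(x)=0$, because the deleted neurons have negative output weights. If $\widehat H>0$, then $H(u,w)>-\delta$, and (Q1) and (Q2) hold in the smoothed network with $e=\pi(x)$. When $P(s_e)=0$, all deleted neurons are inactive, so $N(x)=G(x)$. When $P(s_e)=1$, one term subtracts at least $1>\widehat H$, so $N(x)=0$. This proves (P3).

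On the event of Lemma 4.3(b), we have $w=0$ and $H(u,0)\ge\delta/4$. This gives (P2) with $\kappa=\delta/(5c)$.

Finally, take $B=d^{10}$ and $\epsilon=(\log d)^{-2}=o(\kappa^2)$. None of $B,\epsilon,\tau$ depends on $k$, so an efficient learner has a polynomial sample bound $m(d)$ that is fixed before $P$ is chosen. Proposition 4.2 completes the proof. ∎

## D Proof of Theorem 3.4

Suppose the algorithm makes at most $d^A$ queries with tolerance $d^{-A}$, where $A\ge1$. Let $P$ be parity on $k>63A$ bits. Both constructions encode $P$, without any assumption. Condition on $(\pi,G)$ satisfying (P1) and (P2), and on the algorithm's randomness.

The functions $\chi_e(s)=(-1)^{P(s_e)}$ are orthonormal and have mean zero. For a query $\phi$, put
$$\phi_0=\tfrac12\,\mathbb E_x\big[\phi(x,G(x))+\phi(x,0)\big].$$
Then
$$\mathbb E_x\,\phi\big(x,(1-P(s_{\pi(x)}))G(x)\big)=\phi_0+\sum_e\phi_e\chi_e(s),$$
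where $\phi_e$ does not depend on $s$ and $|\phi_e|\le\Pr_x[\pi(x)=e]$. By (P1), the sum has variance at most $2n^{-k}$.

Consider the run in which every query is answered by $\phi_0$. Its queries and its output $h$ do not depend on $s$. By Chebyshev's inequality and (P3), all these answers are within tolerance, except with probability $O(d^{3A}n^{-k})+o(1)=o(1)$. So an oracle that returns $\phi_0$ whenever this is allowed produces this run with probability $1-o(1)$.

Apply the same estimate to the indicator $\phi(x,y)$ of the event $|h(x)-y|\ge\kappa/2$. By (P2), $\phi_0\ge p_0/2$. With probability $1-o(1)$, the error of $h$ is therefore at least $(p_0/8-o(1))\kappa^2>\epsilon$. ∎
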